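# Memoryless Continuous Motion Planning with Temporal Logic: Storing the Automaton in Nikodym Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Controllers for linear temporal logic (LTL) tasks usually carry an automaton state, and Cai, Hasanbeig, Xiao, Abate and Kan add a tracking-frontier set to it. This paper asks whether their Mars rover, which chooses a heading and then travels a random distance, needs any of this memory. It does not. On a semialgebraic map, and for any sufficiently regular step density, every deterministic history-dependent policy can be replaced by a function of the current position that reproduces its entire infinite trace with probability arbitrarily close to one. Deterministic memoryless policies therefore approach the optimal satisfaction probability of every LTL formula. The rover records its history by steering into one of continuum many disjoint Nikodym-type sets. For co-safe tasks, a single feedforward network suffices. If the distance is exact and the heading is noisy instead, estimates for the circular maximal function show that memory is necessary.

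## 1 Introduction

A robot that must visit several regions in turn apparently has to remember which one comes next. Synthesis methods for Markov decision processes (MDPs) supply this memory through a product with an automaton. Cai et al. [1] use a limit-deterministic generalized Büchi automaton and also record its unvisited accepting sets, which gives their embedded product MDP (EP-MDP). To justify the extra record, they show that deterministic policies on the standard product fail on a three-state abstraction of a patrol task. They apply the same reasoning to their two Mars missions.

That abstraction merges all of free space into one state. The rover itself has a continuum of positions, so it could try to keep its memory in its position. The difficulty is that every move has a random length, and the new position does not reveal the line along which the rover arrived. To write a symbol reliably, the rover needs a heading along which almost every point carries that symbol. Such a heading must exist from every point, for every symbol, and arbitrarily close to every direction that the task may require. We show that the plane can be marked in this way, and that the required deviations are harmless over an infinite horizon.

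**Related works:** The Mars missions also appear in [2], with one actor per automaton state. In finite models, randomization can replace memory for certain objectives that depend only on the states visited infinitely often [3]. This does not extend to general LTL tasks. In countable MDPs, near-optimal Büchi policies may need both a clock and an extra bit [4]. For continuous spaces, the closest sufficiency theorem is that of Feinberg and Piunovskiy [5], extended in [6]: deterministic stationary policies suffice in atomless discounted or uniformly absorbing MDPs. It preserves finitely many expected additive rewards, but not the order in which labels occur.

Signalling through the state of a plant goes back to Witsenhausen [7], and hiding information in arbitrarily small changes of a control appears in Bismut [8]. Memory kept in the environment is studied in [9, 10]. Our rover cannot mark its environment, cannot read its previous action, and has no noise-free coordinate.

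The geometric background is Nikodym's construction of a null set containing a punctured line through each point of a square [11], developed by Davies [12] and Falconer [13]. Lemma 1 below uses the classical bisect-and-slide method of Perron [14]. We need continuum many disjoint sets of this type, with Borel maps for writing and reading. The corresponding null sets for circles with prescribed centers do not exist [15, 16], and other families of curves are studied in [17]. We know of no earlier use of these phenomena in policy synthesis.

**Contributions:** We construct one Borel marking of the plane in which the rover can write an infinite bit string at each move, with zero error probability and an arbitrarily small change of heading (Theorems 1 and 2). We then give a tracking rule that preserves the whole trace, even when the original policy approaches the edge of a region exponentially fast (Theorem 3). Hence both the frontier set and the automaton can be removed without lowering the value of any LTL task. Finally, we show that the conclusion fails for noise along arcs (Theorem 4) and, over the infinite horizon, for continuous actors (Proposition 1).

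## 2 Preliminaries

### 2.1 Straight-Line Rover and Policies

Write points of $\mathbb R^2$ as $(u,v)$ and let $e(\theta)=(\cos\theta,\sin\theta)$. Headings lie in $\mathbb T=\mathbb R/2\pi\mathbb Z$, with distance $|\theta-\theta'|$.

**Definition 1.** A *straight-line rover* is a labeled MDP with states $\mathbb R^2$, actions $\mathbb T$, initial distribution $\mu$, and transitions
$$x_{k+1}=x_k+T_k\,e(\theta_k).$$
The step $T_k$ has a jointly Borel density $\rho(\cdot\mid x_k,\theta_k)$ on $(0,D]$. The labeling is $L:\mathbb R^2\to2^\Pi$, with $\Pi$ finite.

This is the motion model of [1, Section 6.2], where the law of the step on $(0,D]$ is left unspecified.

Let $H$ be the standard Borel space of all nonempty finite sequences of points. A *deterministic policy* is a Borel map $\xi:H\to\mathbb T$. A *memoryless actor* is a Borel map $\sigma:\mathbb R^2\to\mathbb T$. It has no clock, automaton state or random input. General policies may randomize and use the whole history, so they include every policy induced from an EP-MDP.

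The *trace* of a run is $L(x_0)L(x_1)\ldots$. We write $\Pr^\xi(\phi)$ for the probability that it satisfies the LTL formula $\phi$. A formula is *co-safe* if every satisfying trace has a finite prefix all of whose extensions satisfy it.

### 2.2 Two Known Inequalities

Let $g$ be a polynomial of degree at most $d$, where $d\ge1$, with $M=\max_{[0,D]}|g|>0$. The Remez inequality [18] gives
$$\operatorname{Leb}\{t\in[0,D]:|g(t)|\le\eta M\}\le4D\eta^{1/d}\qquad(\eta>0).\tag{1}$$

Let $A_rf(x)$ be the mean of $f$ over the circle of radius $r$ about $x$, and let $\mathcal Mf=\sup_{1\le r\le2}|A_rf|$. Lacey [19, Theorem 3.2, with exponents $3$ and $4$] proves that, for some $C,\nu>0$,
$$\|\mathcal M(f-f(\cdot-z))\|_4\le C|z|^\nu\|f\|_3\qquad(|z|<1).\tag{2}$$
We use (2) only in Theorem 4, for bounded Borel functions with compact support. By [15], changing $f$ on a null set changes $\mathcal Mf$ only on a null set.

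## 3 Problem Statement

**Assumption 1.** There is $V<\infty$ such that every $\rho(\cdot\mid x,\theta)$, extended by zero to $\mathbb R$, has total variation at most $V$, and
$$\|\rho(\cdot\mid x,\theta)-\rho(\cdot\mid y,\theta')\|_1\le V(|x-y|+|\theta-\theta'|).$$

In particular $\rho\le V$. Uniform steps satisfy the assumption, and dependence on the terrain is allowed.

**Assumption 2.** Each proposition holds on a semialgebraic set that is bounded or has bounded complement. Fix finitely many irreducible real polynomials whose signs determine $L$, and call the zero sets of those of degree one the *edge lines*. The measure $\mu$ gives no mass to the edge lines.

This covers polygons, discs and pixel maps, with a random start or a fixed start off the edge lines. We denote the signed distances to the distinct edge lines by $\ell_i$, and the polynomials of higher degree by $g_j$. By irreducibility, no $g_j$ vanishes identically on a line. Let $d\ge1$ bound all the degrees.

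Under any policy, induction on $k$ shows that almost surely
$$\ell_i(x_k)\ne0\quad(k\ge0),\qquad g_j(x_k)\ne0\quad(k\ge1).\tag{3}$$

**Problem 1.** Under Assumptions 1 and 2, determine how much of the value $\sup_\xi\Pr^\xi(\phi)$ is lost by restricting to memoryless actors.

## 4 Memory Design

Section 4.1 stores one bit with a small error. Section 4.2 superposes infinitely many such bits and removes the error.

### 4.1 Writing One Bit

**Lemma 1.** *Let $K\subset\{u<0\}$ be compact, let $R,\eta>0$, and let $0<\kappa<1/2$. There is an open set $U$ with the following properties.*

1. *Every $x\in K$ lies on a line, at an angle less than $\kappa$ to the $u$-axis, whose part in $\{0<u<R\}$ is contained in $U$.*
2. *Every line at an angle at least $2\kappa$ to the $u$-axis meets $\overline U$ in length less than $\eta$.*

*Proof.* The *wedge* with affine axis $\gamma$, apex abscissa $a$ and aperture $w>0$ is
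$$W=\{(u,v):|v-\gamma(u)|\le w|u-a|\}.$$
It is the union of the lines through its apex whose slopes differ from that of $\gamma$ by at most $w$. Cover $K$ by finitely many wedges with horizontal axes, $a=0$ and $w=\tan(\kappa/2)$. Let $w_{\rm tot}$ be their total aperture.

Fix an integer $N$ and put $\Delta=R/N$. Subdivide the slope intervals until all apertures are at most $1/N$. The resulting wedges form generation $0$, and their total aperture is still $w_{\rm tot}$. Give each wedge two children, with
$$\text{axes }\gamma(u)\pm\tfrac w2(u-a),\qquad\text{apex abscissa }a+\Delta,\qquad\text{aperture }\tfrac w2.$$
These are the two halves of the wedge, each slid to the right along its own axis. Sliding only enlarges the part in $\{u<0\}$. Thus every generation covers $K$, and no new slopes appear.

Define the open thickening
$$W^+=\{|v-\gamma(u)|<w(|u-a|+\Delta)\}.$$
By the triangle inequality, the thickening of a child lies in that of its parent. Let $U$ be the part in $\{0<u<R\}$ of the union of the thickenings in generation $N$. Property 1 follows.

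Let $\Lambda$ be a line as in property 2. It meets a strip of vertical half-width $h$ about any of the axes in length at most $2h/\sin\kappa$. Fix a wedge $W$ of generation $0$, with aperture $w$. Over $0\le u\le R$, the set $\overline{W^+}$ lies in such a strip with $h=2\Delta$. Hence there is $j\in\{0,\ldots,N\}$ such that
$$|u-j\Delta|\le C\Delta\quad\text{on }\Lambda\cap\overline{W^+}\cap\{0\le u\le R\},\qquad C=1+4/\sin\kappa.$$

The $2^j$ descendants of $W$ in generation $j$ have apex abscissa $j\Delta$ and aperture $w2^{-j}$. The closed thickening of each meets this part of $\Lambda$ in length at most $2w2^{-j}(C+1)\Delta/\sin\kappa$. These thickenings contain those of all later descendants. Summing gives
$$\operatorname{length}(\Lambda\cap\overline U)\le\frac{2(C+1)\,w_{\rm tot}R}{N\sin\kappa},$$
which is less than $\eta$ for large $N$. ∎

**Lemma 2.** *Let $R\ge1$ and $0<\eta<1$. There are disjoint open sets $O^0,O^1$, a number $r>0$, and a Borel map $\Theta$ with the following property. If $|x|\le R$, $\theta\in\mathbb T$, $c\in\{0,1\}$ and $|\theta'-\Theta(x,\theta,c)|\le r$, then*
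$$|\theta'-\theta|<\eta,\qquad\operatorname{Leb}\{t\in[0,R]:x+te(\theta')\notin O^c\}<\eta.\tag{4}$$

*Proof.* Choose triples $(K_i,\theta_i,c_i)$, $1\le i\le n$, where each $K_i$ is a closed disc of radius $\eta/10$. Choose them so that every $(x,\theta,c)$ as above has an index $i$ with $x\in K_i$, $|\theta_i-\theta|<\eta/2$ and $c_i=c$. We may take the $\theta_i$ distinct modulo $\pi$. Choose $\kappa<\eta/2$ so that they are at least $3\kappa$ apart modulo $\pi$.

For each $i$, take orthonormal coordinates whose $u$-axis points along $\theta_i$ and in which $K_i\subset\{-\eta/4\le u<0\}$. Let $U_i$ be given by Lemma 1 with error $\eta/(2n)$. The sets
$$O^c=\bigcup_{c_i=c}U_i\ \setminus\bigcup_{c_j\ne c}\overline{U_j}$$
are open and disjoint.

Given $(x,\theta,c)$, take a corresponding index $i$. Property 1 gives $\theta'$ within $\kappa$ of $\theta_i$ such that $x+te(\theta')\in U_i$ for $\eta/2\le t\le R$. By property 2, this ray meets the sets $\overline{U_j}$, $j\ne i$, in total length less than $\eta/2$. So this $\theta'$ satisfies (4).

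The complement of $O^c$ is closed, so the measure in (4) is upper semicontinuous in $(x,\theta')$ by Fatou's lemma. Thus a closed arc about $\theta'$ satisfies (4) for all pairs near $(x,\theta)$. A finite subcover gives a uniform $r$ and a finitely valued Borel map $\Theta$. ∎

### 4.2 Writing the Whole History

**Theorem 1.** *There are Borel maps $\operatorname{Read}:\mathbb R^2\to\{0,1\}^{\mathbb N}$ and $\operatorname{Write}$ with the following property. For every $x\in\mathbb R^2$, $\theta\in\mathbb T$, $\epsilon>0$ and $m\in\{0,1\}^{\mathbb N}$, the heading $\theta^*=\operatorname{Write}(x,\theta,\epsilon,m)$ satisfies $|\theta^*-\theta|<\epsilon$ and*
$$\operatorname{Read}(x+te(\theta^*))=m\quad\text{for almost every }t>0.$$

*Proof.* Set $\eta_1=1/2$. For $k\ge1$, apply Lemma 2 with $R=k$ and $\eta=\eta_k$ to obtain $O_k^0,O_k^1,r_k,\Theta_k$. Then set $\eta_{k+1}=\min(r_k,2^{-k-1})$. Fix a map $n:\mathbb N\to\mathbb N$ that takes every value infinitely often, and define
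$$\operatorname{Read}(z)_j=\limsup_{k\to\infty,\ n(k)=j}\mathbf 1_{O_k^1}(z).$$

Given $(x,\theta,\epsilon,m)$, let $k_0$ be the least index with $k_0\ge|x|$ and $\eta_{k_0}<\epsilon$. Put
$$\theta_{k_0-1}=\theta,\qquad\theta_k=\Theta_k(x,\theta_{k-1},m_{n(k)})\quad(k\ge k_0).$$
The closed arcs of radius $r_k$ about $\theta_k$ are nested, because $\eta_{k+1}\le r_k$. They shrink to a point $\theta^*$, which depends on the data in a Borel way and lies within $\epsilon$ of $\theta$.

By (4), for each $k\ge k_0$ we have $x+te(\theta^*)\in O_k^{m_{n(k)}}$ for all $t\in[0,k]$ outside a set of measure less than $2^{-k}$. By Borel–Cantelli, almost every $t>0$ satisfies this for all large $k$. For such $t$, every bit is read correctly. ∎

**Theorem 2.** *Let $\bar\xi:H\to\mathbb T$ and $\epsilon:H\to(0,\infty)$ be Borel. For any straight-line rover, there are a memoryless actor $\sigma$ and a deterministic policy $\xi'$ that induce the same law on runs, with*
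$$|\xi'(h)-\bar\xi(h)|<\epsilon(h)\quad\text{for every }h\in H.$$

*Proof.* Identify $\{0,1\}^{\mathbb N}$ with $[0,1]\times H$ by a Borel isomorphism. The sets $\operatorname{Read}^{-1}(\{\iota\}\times H)$, $\iota\in[0,1]$, are disjoint, so one of them is $\mu$-null. Fix its tag $\iota$. For a history $h$ ending at $x$, put
$$\xi'(h)=\operatorname{Write}\bigl(x,\bar\xi(h),\epsilon(h),(\iota,h)\bigr).$$

If $\operatorname{Read}(x)=(\iota,h)$ for some $h$, let $\hat h(x)$ be $h$ followed by $x$. Otherwise let $\hat h(x)=(x)$. Set $\sigma=\xi'\circ\hat h$.

By the choice of $\iota$, we have $\hat h(x_0)=(x_0)$ almost surely. Every step has a density, so Theorem 1 gives inductively that $\hat h(x_k)=(x_0,\ldots,x_k)$ almost surely under $\sigma$. Hence $\sigma$ takes the same actions as $\xi'$. ∎

The maps Read and Write do not depend on the task, the labeling or the step density.

## 5 Memoryless Control Synthesis

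Theorem 2 alone does not solve Problem 1. A policy may be discontinuous, and its runs may converge to an edge line, so a tiny displacement can change the trace. We therefore run the original policy on a virtual rover and steer the real rover toward a point on the virtual rover's ray. Assumptions 1 and 2 are in force throughout this section.

### 5.1 Aim Point

Aiming at distance $s$ along the virtual ray will multiply the displacement by $1-T/s$. The same step multiplies the signed distance to an edge line by a factor of the form $1+bT$. We need the displacement to shrink, without growing relative to that distance.

**Lemma 3.** *There are $0<\alpha\le\min(1/4,1/d)$, $q<1$, $s_0>0$ and a Borel function $s=s(y,\theta,b)\ge s_0$ such that, for every $b\in\mathbb R$ and $T\sim\rho(\cdot\mid y,\theta)$,*
$$\mathbb E|1-T/s|^\alpha\le q,\qquad\mathbb E\frac{|1-T/s|^\alpha}{|1+bT|^\alpha}\le1.\tag{5}$$

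*Proof.* Put $X_b=\log|1+bT|$, $m_b=\mathbb EX_b$ and $M_b=\max_{t\in[0,D]}|1+bt|$. By (1), the nonnegative variable $\log M_b-X_b$ exceeds $z$ with probability at most $4DVe^{-z}$. Hence $X_b-m_b$ has exponential tails of rate one, uniformly in $(y,\theta,b)$. Using $e^z\le1+z+z^2e^{|z|}$, we obtain $C_1=C_1(D,V)$ such that
$$\log M_b\le m_b+C_1,\qquad\mathbb Ee^{aX_b}\le e^{am_b+C_1a^2}\quad(|a|\le1/2).\tag{6}$$

Let $\lambda=1/(2DV)$. Since $\rho\le V$, we have $m_{-1/D}\le-\mathbb ET/D\le-\lambda$. Take $\alpha=\min(1/4,1/d,\lambda/(8C_1))$.

**Case 1:** $m_b\le-\lambda/2$. Then $b<0$, and (6) gives $|b|\le(1+e^{C_1})/D$. Take $s=-1/b$. The ratio in (5) equals $1$ almost surely.

**Case 2:** $m_b>-\lambda/2$. Take $s=D$. By Cauchy–Schwarz and (6), the second expectation in (5) is at most $\exp(-\alpha\lambda+\alpha\lambda/2+4C_1\alpha^2)\le1$.

In both cases $s\ge s_0:=D/(1+e^{C_1})$ and $m_{-1/s}\le-\lambda/2$. So (6) gives the first inequality with $q=e^{-\alpha\lambda/4}$. ∎

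### 5.2 Tracking Rule

Fix $\kappa_0>0$ so small that no segment of length $D$ lies entirely within distance $\kappa_0$ of each of two distinct edge lines. A segment *grazes* an edge line if it lies entirely within distance $\kappa_0$ of it. Define
$$G(y)=\Gamma+\sum_i|\ell_i(y)|^{-\alpha},$$
where the constant $\Gamma\ge1$ is fixed in Appendix 8.1.

Let $\xi$ be a deterministic policy and let $0<\zeta\le1$. From a real history $x_0,x_1,\ldots$ we compute virtual positions $y_k$, starting with $y_0=x_0$. Write
$$\delta_k=x_k-y_k,\qquad\Psi_k=|\delta_k|^\alpha G(y_k).$$
Let $\tau$ be the first time at which $y_k$ is on an edge line or $\Psi_k\ge\psi_0:=\min(1,s_0/2)^\alpha$. At each time $k<\tau$, proceed as follows.

1. Put $\theta_k=\xi(y_0,\ldots,y_k)$ and $e_k=e(\theta_k)$.
2. If $y_k+[0,D]e_k$ grazes line $i$, define $b_k$ by $\ell_i(y_k+te_k)=\ell_i(y_k)(1+b_kt)$. Otherwise put $b_k=0$.
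3. Put $s_k=s(y_k,\theta_k,b_k)$, $p_k=y_k+s_ke_k$ and $c_k=|p_k-x_k|/s_k$.
4. Request the heading from $x_k$ to $p_k$, with tolerance $\epsilon_k=\zeta2^{-k}G(y_k)^{-1/\alpha}$.
5. After observing $x_{k+1}$, put $T_k=|x_{k+1}-x_k|/c_k$ and $y_{k+1}=y_k+T_ke_k$.

From time $\tau$ on, request heading $0$ with tolerance $1$. For $k<\tau$ we have
$$|\delta_k|<1,\qquad|\delta_k|<|\ell_i(y_k)|\ \text{ for all }i,\qquad|c_k-1|\le|\delta_k|/s_0<\tfrac12.\tag{7}$$
The requested headings and tolerances are therefore well-defined Borel functions on $H$. Let $\sigma_\zeta$ be the memoryless actor that Theorem 2 produces from them.

### 5.3 Preservation of Traces

**Theorem 3.** *For every deterministic policy $\xi$ and every $\varepsilon>0$, there is a memoryless actor $\sigma$ with the following property. A run $(x_k)$ of $\sigma$ and a run $(y_k)$ of $\xi$ can be coupled so that, with probability at least $1-\varepsilon$,*
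$$L(x_k)=L(y_k)\ \text{ for all }k\ge0,\qquad\sum_{k\ge0}|x_k-y_k|\le\varepsilon.$$

*Proof.* Appendix 8.1 shows that $\sigma_\zeta$ has this property for small $\zeta$. ∎

**Corollary 1.** *For every LTL formula $\phi$, and more generally for every Borel set of traces,*
$$\sup_{\text{memoryless actors }\sigma}\Pr{}^\sigma(\phi)=\sup_{\text{all policies }\xi}\Pr{}^\xi(\phi).$$

*Proof.* Drawing all random inputs in advance represents a randomized policy as a mixture of deterministic ones. So deterministic policies suffice on the right, and Theorem 3 applies to each of them. ∎

This answers Problem 1: nothing is lost. For co-safe tasks the actor can also be made regular.

**Corollary 2.** *If $\phi$ is co-safe, the same supremum is obtained over ReLU networks with one hidden layer that map the position to a heading.*

*Proof.* Choose $\sigma$ and $n$ so that the probability of producing, by time $n$, a prefix that guarantees $\phi$ is within $\varepsilon$ of the value. Regard $\sigma$ as real-valued. The theorems of Lusin and Tietze give a continuous $\sigma'$ that equals $\sigma$ outside a set of measure less than $\varepsilon$ for $\sum_{k<n}\operatorname{Law}^\sigma(x_k)$. The two runs can be coupled to agree up to time $n$ with probability at least $1-\varepsilon$.

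By [20], some sequence of such networks converges to $\sigma'$ locally uniformly. Start their runs at the same point as the run of $\sigma'$, and couple the step lengths maximally. By Assumption 1 and induction on time, their positions up to time $n$ converge in probability to those under $\sigma'$. By (3), $L$ is almost surely constant near each limiting position with $k\ge1$. Hence some network is within $3\varepsilon$ of the value. ∎

## 6 Case Studies

The following two examples show where these results stop.

### 6.1 Exact Distance and Noisy Heading

Fix $0<\beta\le1/10$. The *arc rover* chooses $(\theta,r)\in\mathbb T\times[1,2]$ and moves from $x$ to $x+re(\theta+\omega)$, where $\omega$ is uniform on $[-\beta,\beta]$. Its noise is again one-dimensional, and from a given point different choices of $r$ give mutually singular transition laws.

Put $u_0=2\cos(\beta/2)$ and fix $0<a<\min(2-u_0,\ u_0-2\cos\beta)$. Let $\mu$ be uniform on $S=[-a,a]^2$, and define
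$$S_0=S\cap\{u\le0\},\qquad S_1=S\cap\{u>0\},\qquad B=[u_0,u_0+\tfrac14]\times[-\tfrac14,\tfrac14],$$
$$E_0=[-5,5]\times[\tfrac12,5],\qquad E_1=[-5,5]\times[-5,-\tfrac12].$$
The task, which does not use the next operator, is
$$\phi_{\rm fork}=\bigvee_{i=0,1}\Bigl(S_i\wedge\bigl(S_i\,\mathsf U\,(B\wedge(B\,\mathsf U\,E_i))\bigr)\Bigr).$$
The five regions are disjoint, and $S$ and $B$ have diameter less than $1$. When all steps have length at least $1$, the task therefore holds exactly when $x_0\in S_i$, $x_1\in B$ and $x_2\in E_i$ for some $i$.

**Theorem 4.** *For the arc rover, some deterministic policy with finite memory has a satisfaction probability for $\phi_{\rm fork}$ strictly above the supremum over memoryless policies. This holds even if the latter may randomize and read a clock.*

*Proof.* See Appendix 8.2. ∎

Thus singular noise alone does not explain Theorem 3. The shape of the curves that carry it matters.

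**Remark 1.** The same map shows that the left supremum in Corollary 1 need not be attained when the right one is. Take the straight-line rover with steps uniform on $[1,2]$. Heading $0$ uniquely maximizes the probability of entering $B$ from $S$, and headings $\pm\pi/2$ then complete the task surely. An optimal memoryless actor would have to use heading $0$ almost everywhere on $S$. From either half of $S$, the point $x_1$ would then have positive density on $(u_0,2-a)\times(-a,a)$. From almost every point there, the actor would have to reach both $E_0$ and $E_1$ with probability one, which is impossible.

### 6.2 Corridor Patrol

Consider the straight-line rover with steps uniform on $(0,D]$, started in the corridor $P=[0,10D]\times[0,D/2]$. Let $P_1=P\cap\{u\le2D\}$ and $P_2=P\cap\{u\ge8D\}$, and let
$$\phi_{\rm patrol}=\Box\Diamond P_1\wedge\Box\Diamond P_2\wedge\Box P.$$
Driving right until $P_2$, then left until $P_1$, and repeating, succeeds almost surely. By Corollary 1, for a start off the edge lines, memoryless actors succeed with probability arbitrarily close to one.

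**Proposition 1.** *Every continuous memoryless actor satisfies $\phi_{\rm patrol}$ with probability zero.*

*Proof.* Let $\sigma$ be continuous, and let $p(x)$ be the probability of remaining in $P$ forever from $x$. Since $P$ is closed, the corresponding finite-horizon probabilities are upper semicontinuous, and so is their infimum $p$.

Suppose that $p\not\equiv0$. Lévy's zero–one law gives $\sup p=1$, so $Z=\{p=1\}$ is nonempty and compact. For $x\in Z$, almost every point of the segment $x+[0,D]e(\sigma(x))$ lies in $Z$. Hence the whole segment does.

The width of $P$ now forces $\cos\sigma\ne0$ on $Z$. Thus $Z$ splits into two compact sets according to the sign of $\cos\sigma$. Each of the segments is connected, so it stays in the part containing its initial point. A rightmost point of the positive part, or a leftmost point of the negative part, gives a contradiction. ∎

## 7 Conclusions

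For the straight-line rover, neither the tracking-frontier set nor the automaton raises the value of any LTL task. The position can hold the entire history, and the cost of writing it can be made arbitrarily small over the infinite horizon.

This result concerns what policies can express. The construction uses exact positions and headings, its tracking rule uses the map and the step density, and we make no claim that such actors can be learned efficiently. The case studies show two things that explicit memory does provide: it allows each module to be continuous, and it remains available when the heading is noisy.

## 8 Appendix

### 8.1 Proof of Theorem 3

Let $\xi'$ be the policy given by Theorem 2 for the tracking rule. It has the same law of runs as $\sigma_\zeta$. Write $\theta'_k=\xi'(x_0,\ldots,x_k)$. Constants $C$ may change from line to line and do not depend on $k$, $\zeta$ or $\xi$.

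**Step 1: An auxiliary law.** Under a law $\mathbb Q$, draw $x_0=y_0$ from $\mu$ and let $(y_k)$ be a run of $\xi$, with steps $T_k\sim\rho(\cdot\mid y_k,\theta_k)$. For $k<\tau$, set
$$x_{k+1}=x_k+c_kT_ke(\theta'_k).$$
This agrees with item 5 of the tracking rule. These steps may exceed $D$, but $\xi'$ is defined on all of $H$. By (3), almost surely no $y_k$ lies on an edge line.

Put $Z_k=1-T_k/s_k$, so that $|Z_k|\le1+D/s_0$. For $k<\tau$,
$$y_{k+1}=y_k+\frac{T_k}{s_k}(p_k-y_k),\qquad x_{k+1}=x_k+\frac{T_k}{s_k}(p_k-x_k)+z_k,$$
where the heading tolerance gives $|z_k|\le c_kT_k\epsilon_k$. Hence
$$\delta_{k+1}=Z_k\delta_k+z_k,\qquad|z_k|\le2D\epsilon_k.\tag{8}$$

**Step 2: Drift.** Let $\mathbb E_k$ denote conditional expectation under $\mathbb Q$ given the history up to time $k$, on the event $k<\tau$. By (1) in degree one, and since $\alpha<1$,
$$\mathbb E_k|\ell_i(y_{k+1})|^{-\alpha}\le C\Bigl(\max_{0\le t\le D}|\ell_i(y_k+te_k)|\Bigr)^{-\alpha}.\tag{9}$$
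The maximum is at least $|\ell_i(y_k)|$, so $\mathbb E_kG(y_{k+1})\le CG(y_k)$.

For a line that is not grazed, the maximum in (9) is at least $\kappa_0$. Together, these lines contribute at most a constant $C_2$ to $\mathbb E_k[|Z_k|^\alpha G(y_{k+1})]$, and $C_2$ does not depend on $\Gamma$. At most one line $i$ is grazed, and by (5) it contributes at most $|\ell_i(y_k)|^{-\alpha}$. Choosing $\Gamma=(C_2+1)/(1-q)$, we get
$$\mathbb E_k\bigl[|Z_k|^\alpha G(y_{k+1})\bigr]\le q\Gamma+C_2+\sum_i|\ell_i(y_k)|^{-\alpha}=G(y_k)-1.$$

The function $|\cdot|^\alpha$ is subadditive, and $\epsilon_k^\alpha G(y_k)=(\zeta2^{-k})^\alpha$. Therefore (8) gives
$$\mathbb E_k\Psi_{k+1}\le\Psi_k-|\delta_k|^\alpha+C(\zeta2^{-k})^\alpha.$$
Since $\Psi_0=0$, summing shows that, for every $n$,
$$\mathbb E_{\mathbb Q}\Bigl[\Psi_{n\wedge\tau}+\sum_{k<n\wedge\tau}|\delta_k|^\alpha\Bigr]\le C\zeta^\alpha.$$
On $\{\tau<\infty\}$ we have $\Psi_\tau\ge\psi_0$ almost surely. Also $\epsilon_k\le\zeta2^{-k}$. Thus
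$$\mathbb Q(\tau<\infty)\le C\zeta^\alpha,\qquad\mathbb E_{\mathbb Q}\sum_{k<\tau}\bigl(|\delta_k|^\alpha+\epsilon_k^\alpha\bigr)\le C\zeta^\alpha.\tag{10}$$

**Step 3: Labels.** If $\tau=\infty$, then (7) shows that each $\ell_i$ has the same sign at $x_k$ and $y_k$ for all $k$.

For the $g_j$, fix $k<\tau$. By (8),
$$|\delta_{k+1}|\le\bar\delta_k:=(1+D/s_0)|\delta_k|+2D\epsilon_k.$$
This bound is known at time $k$ and is at most a constant. The labeling is constant outside a disc. So the labels at time $k+1$ can differ only if $y_k$ lies in a fixed larger disc.

Suppose that it does. Polynomials are Lipschitz on bounded sets, so different signs of $g_j$ at $x_{k+1}$ and $y_{k+1}$ imply $|g_j(y_{k+1})|\le C\bar\delta_k$. No $g_j$ vanishes identically on a line. By compactness, the maximum of $|g_j|$ on any segment of length $D$ starting in the larger disc is therefore bounded below by a positive constant. By (1), the conditional probability of different signs is at most
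$$C\bar\delta_k^{1/d}\le C\bigl(|\delta_k|^\alpha+\epsilon_k^\alpha\bigr).$$

Sum over $j$ and $k$ and use (10). Outside an event of probability $C\zeta^\alpha$, we have $\tau=\infty$ and the two traces agree. Moreover, (7), (10) and Markov's inequality give
$$\mathbb Q\Bigl(\tau=\infty,\ \sum_k|\delta_k|>\varepsilon\Bigr)\le C\zeta^\alpha/\varepsilon.$$

**Step 4: Return to the true law.** Given a history with $k<\tau$, the real step length has density $\rho(\cdot\mid x_k,\theta'_k)$ under $\xi'$. Under $\mathbb Q$ it has density $c_k^{-1}\rho(\cdot/c_k\mid y_k,\theta_k)$. The heading is $\theta_k'$ in both cases.

Let $f$ be a density on $(0,D]$ of variation at most $V$. In the variable $\log t$, its density has variation at most $DV+1$, and dilation becomes translation. Therefore
$$\|c^{-1}f(\cdot/c)-f\|_1\le(DV+1)|\log c|.$$
Since $p_k-x_k=s_ke_k-\delta_k$, we also have $|\theta'_k-\theta_k|\le C|\delta_k|+\epsilon_k$. By (7) and Assumption 1, the two step densities differ in $L^1$ by at most $C(|\delta_k|+\epsilon_k)$.

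Start a true run of $\xi'$ at the same $x_0$. Couple its steps maximally with those of the auxiliary sequence $(x_k)$ until they differ or time $\tau$ is reached, and continue independently afterwards. The probability that a step taken before $\tau$ differs is at most
$$C\,\mathbb E_{\mathbb Q}\sum_{k<\tau}(|\delta_k|+\epsilon_k)\le C\zeta^\alpha.$$

Together with Step 3, this couples a run of $\sigma_\zeta$ with a run of $\xi$ so that the conclusion fails with probability at most $C(1+1/\varepsilon)\zeta^\alpha$. This is at most $\varepsilon$ for small $\zeta$. ∎

### 8.2 Proof of Theorem 4

**A policy with memory.** Let $x=(u,v)\in S$ and $1\le r\le2$. By the choice of $a$, the part of the circle of radius $r$ about $x$ with abscissa at least $u_0$ lies in $B$, and its angles lie in $(-\beta,\beta)$. It has half-angle $\arccos((u_0-u)/r)$ when $r>u_0-u$, and length zero otherwise. Since $u_0-u<2$,
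$$A_r\mathbf 1_B(x)<A_2\mathbf 1_B(x)\qquad(x\in S,\ 1\le r<2).\tag{11}$$

Play $(0,2)$ first. Then play $(\pi/2,2)$ if $x_0\in S_0$ and $(-\pi/2,2)$ if $x_0\in S_1$. From $B$ the second move surely reaches the correct target, so this policy succeeds with probability
$$p^*=\frac\pi\beta\int A_2\mathbf 1_B\,d\mu.$$

**Memoryless policies.** For a policy that reads only the position and the time, put
$$f_i(z)=\mathbf 1_B(z)\Pr(x_2\in E_i\mid x_1=z),$$
computed from its decision rule at time $1$. Then $f_i\ge0$ and $f_0+f_1\le\mathbf 1_B$. Each transition law is at most $\pi/\beta$ times the uniform law on the corresponding circle. Hence the success probability is at most
$$J(f_0,f_1)=\frac\pi\beta\sum_{i=0,1}\int_{S_i}\mathcal Mf_i\,d\mu.$$
Call a pair of Borel functions *admissible* if $f_i\ge0$ and $f_0+f_1\le\mathbf 1_B$. It suffices to show that $J$ attains its maximum over admissible pairs, and that $J<p^*$ at each pair.

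**The maximum is attained.** Let $\chi_k$ be a smooth probability density supported in the disc of radius $2^{-k}$. Averaging (2) against $\chi_k$ gives
$$\|\mathcal M(f-f*\chi_k)\|_4\le C2^{-\nu k}\|f\|_3.\tag{12}$$

Every sequence of admissible pairs has a subsequence that converges weakly in $L^2$ to an admissible pair. Along it, write $F_n=f_i^n-f_i$ for the difference from the limit. For fixed $k$, the functions $F_n*\chi_k$ tend to zero pointwise, are equicontinuous, and are supported in a common compact set. They therefore tend to zero uniformly. Now
$$\mathcal MF_n\le\mathcal M(F_n-F_n*\chi_k)+\|F_n*\chi_k\|_\infty.$$
Letting $n\to\infty$ and then $k\to\infty$, (12) gives $\int\mathcal MF_n\,d\mu\to0$. So $J$ converges along the subsequence to its value at the limit, and its maximum is attained.

**No pair reaches $p^*$.** Suppose that an admissible pair has $J(f_0,f_1)\ge p^*$. By (11), $\mathcal Mf_i\le A_2\mathbf 1_B$ on $S$, so equality holds almost everywhere on $S_i$.

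By (12), $\sum_k\mathcal M(f_i-f_i*\chi_k)$ is finite almost everywhere. For almost every $x$, the function $r\mapsto A_rf_i(x)$ is thus a uniform limit of continuous functions on $[1,2]$, and it attains its maximum. By (11), for almost every $x\in S_i$ it must do so at $r=2$, with $A_2f_i(x)=A_2\mathbf 1_B(x)$. Fubini's theorem gives
$$0=\int_{S_i}A_2(\mathbf 1_B-f_i)\,dx=\int(\mathbf 1_B-f_i)\,A_2\mathbf 1_{S_i}\,dz.$$

The point $z^*=2e(\beta/4)$ is interior to $B$. The circle of radius $2$ about it crosses the line $u=0$ transversally at the origin, so it meets the interiors of both $S_0$ and $S_1$. Thus $A_2\mathbf 1_{S_0}$ and $A_2\mathbf 1_{S_1}$ are both positive near $z^*$. It follows that $f_0=f_1=1$ almost everywhere near $z^*$, contradicting $f_0+f_1\le1$. ∎
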